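\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\it Proposition}
\newtheorem{example}{\it Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\theta_d}
\newcommand{\cp}{\theta_p}
\newcommand{\cc}{\theta_c}
\newcommand{\RG}{R^{\mathcal G}}

\begin{document}

\title{On the Gaussian Rate-Distortion-Complexity Function with Linear
Encoders: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion-complexity (RDC) function of Chai, Xiao and Shi is the
least rate at which a hidden source can be reproduced under constraints on
distortion, semantic distance and encoder complexity. Their main theorem gives
a three-branch formula for a Gaussian source with a linear Gaussian encoder,
squared error and squared Wasserstein distance. As stated, that theorem is
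false: it assigns a finite rate to some distortions that no system can reach.
We prove the corrected theorem in the same model, for all parameter values and
all decoders. The converse shrinks the reconstruction by a constant factor,
which merges the two fidelity constraints into one, and then applies Shannon's
Gaussian bound once. In this model the second and third published branches are
correct. The first is too small throughout its interior, unless the observation
is noiseless and the complexity is unconstrained. We also show that the
restriction to linear encoders can be removed at zero semantic distance, but
not in general.
\end{abstract}

\begin{IEEEkeywords}
Semantic communication, rate-distortion-complexity, rate-distortion-perception,
indirect source coding.
\end{IEEEkeywords}

\section{Introduction}

In semantic communication, the receiver wants a quantity $S$ that the
transmitter sees only through an observation $X$. The transmitter forms a
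representation $U$ of $X$, from which the receiver produces an estimate
$\hat S$. Chai, Xiao and Shi \cite{CXS} charge $I(X;U)$ as the complexity of the
encoder and $I(U;\hat S)$ as the rate. They require $\hat S$ to be close to $S$
both symbol by symbol and in distribution.

Their main result \cite[Theorem~1]{CXS} is a closed form for the least rate when
the source is Gaussian and the encoder is linear Gaussian. Its derivation takes
$\hat S$ to be Gaussian, converts the problem into a direct one, and treats
active and inactive constraints separately. The conversion contains an error,
and the formula fails as a result (Example~\ref{ex:gauss}). The statement
therefore cannot be proved as printed.

This paper gives a short proof of the corrected statement. The idea is that the
constraint on the distribution keeps the second moment of $\hat S$ from being
small. It thus yields an upper bound on the error of the shrunken estimate
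$x\hat S$ for every $x\in[0,1]$. Shrinking costs no rate, so the classical
rate-distortion bound applies to $x\hat S$, and the best $x$ gives the exact
answer.

Our contributions are the following.
\begin{itemize}
\item We determine the Gaussian RDC function for the linear encoders of
\cite{CXS}, with arbitrary decoders and for all parameter values
(Theorem~\ref{th:main}). The converse is a single chain of inequalities with no
case distinction.
\item We identify exactly where the published formula agrees with this function
(Proposition~\ref{pr:compare}).
\item We show that linear encoders are optimal among all encoders at zero
semantic distance, but not in general (Proposition~\ref{pr:nonlinear}). We also
give a counterexample to the binary formula of \cite{CXS}
(Example~\ref{ex:bin}).
\end{itemize}

\section{Background and Preliminaries}

\subsection{Shannon's Gaussian Bound}

Logarithms are to base $2$, with $2^{-\infty}=0$, and
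$\|Y\|=(\E[Y^2])^{1/2}$. Let $G\sim\mathcal N(0,1)$, let $W$ be any random
variable, and let $g$ be a measurable real function. For every real $b$,
\begin{equation}\label{eq:shannon}
\|bG-g(W)\|^2\ge b^2\,2^{-2I(G;W)}.
\end{equation}
This is the textbook Gaussian converse \cite[Sec.~10.3.2]{CT}, and we recall its
proof. It is trivial if $b=0$ or $I(G;W)=\infty$. Otherwise scale to $b=1$.
Conditioning reduces entropy, and the Gaussian law maximizes entropy for a given
second moment, so
\[
I(G;W)\ge h(G)-h(G-g(W))\ge-\log\|G-g(W)\|.
\]

\subsection{Indirect and Perception-Constrained Coding}

Rate-distortion theory for a source observed in noise goes back to Dobrushin and
Tsybakov \cite{DT} and Wolf and Ziv \cite{WZ}. We use the orthogonal splitting
of the squared error from that theory. Blau and Michaeli \cite{BM} added a
constraint on the law of the reconstruction, which led to the
rate-distortion-perception (RDP) function. Indirect RDP problems are studied in
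\cite{CXSS} and in further work cited in \cite{CXS}.

The closest earlier result is the RDP function of a directly observed Gaussian
source under the Wasserstein distance, due to Zhang, Qian, Chen and Khisti
\cite[Theorem~1]{ZQCK}. They reduce to jointly Gaussian reconstructions and then
optimize over these. Serra, Stavrou and Kountouris \cite{SSK} rederive it from a
two-parameter program over Gaussian test channels. Qu, Chen, Yu and Xu
\cite[Theorem~2]{QCYX} extend it to limited common randomness. Their converse
rests on the decomposition of Freirich, Michaeli and Meir \cite{FMM} around the
conditional mean, followed by two entropy bounds and a monotonicity argument. We
expect that these methods could be adapted to the present model, and we claim no
priority for the corrected formula as an indirect RDP function.

Rescaling is also a known tool. Our optimal decoder is the scaled Gaussian test
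channel of \cite{ZQCK}, with the scale written as in Zou, Chen, \"Ozg\"ur and
Wang \cite[(41)--(43)]{ZCOW}, who use shrinkage for achievability. A rescaled
estimate appears inside an entropy bound in \cite[(76)]{QCYX}, with a factor
that depends on the moments of the unknown scheme.

The step we have not seen elsewhere is to use, in the converse, a factor that
depends only on the constraint levels. The two constraints then combine
linearly. This removes the reduction to Gaussian or centered reconstructions,
the Wasserstein decomposition, and the optimization over the moments of the
scheme. What remains is to maximize one parabola on $[0,1]$.

\section{System Model and Problem Formulation}

\subsection{System Model}

We use the Gaussian model of \cite[Sec.~IV-A]{CXS}. The variables form a Markov
chain $S\to X\to U\to\hat S$, with
\begin{align}
S&=\gamma X+\sqrt{1-\gamma^2}\,Z_1,\label{eq:source}\\
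X&=rU+\sqrt{1-r^2}\,Z_2,\label{eq:linear}
\end{align}
where $U,Z_1,Z_2$ are independent $\mathcal N(0,1)$ variables. The parameter
$\gamma\in(0,1]$ is given. The designer chooses $r\in[0,1]$ and an arbitrary
decoder $p_{\hat S|U}$. We call an encoder of the form \eqref{eq:linear}
\emph{linear}. This restriction is assumption (11) of \cite{CXS}; we include
$r=0$ to cover zero complexity.

\subsection{Problem Formulation}

Let $\cd\ge0$, $\cp\in[0,1]$ and $\cc\in[0,\infty]$. The Gaussian RDC function
$\RG=\RG(\cd,\cp,\cc)$ is the infimum of $I(U;\hat S)$ subject to
\begin{subequations}\label{eq:constraints}
\begin{align}
\|S-\hat S\|^2&\le\cd &&\text{(distortion)},\\
d_W(p_S,p_{\hat S})&\le\cp &&\text{(semantic distance)},\\
I(X;U)&\le\cc &&\text{(complexity)}.
\end{align}
\end{subequations}
Here $d_W$ is the infimum of the mean squared difference over all couplings of
the two laws, and $\inf\emptyset=\infty$. Throughout, we write
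\begin{align*}
\rho&=\sqrt{1-2^{-2\cc}}, & a&=\gamma\rho,\\
\sigma&=1-\sqrt{\cp}, & \Delta&=1+\sigma^2-\cd.
\end{align*}
Since $I(X;U)=-\frac12\log(1-r^2)$, the complexity constraint says that
$r\le\rho$.

\section{RDC for Gaussian and Binary Sources}

\subsection{Gaussian Semantic Source}

The two fidelity constraints enter only through
\begin{equation}\label{eq:f}
T=\max_{0\le x\le1}f(x),\qquad f(x)=x\Delta-x^2\sigma^2 .
\end{equation}
The function $f$ is concave, with $f'(0)=1+\sigma^2-\cd$ and
$f'(1)=1-\sigma^2-\cd$. Its maximum lies at $1$, at the vertex
$\Delta/(2\sigma^2)$, or at $0$, giving respectively
\begin{equation}\label{eq:T}
T=\begin{cases}
1-\cd & \text{if } \cd<1-\sigma^2,\\
\Delta^2/(4\sigma^2) & \text{if } 1-\sigma^2\le\cd<1+\sigma^2,\\
0 & \text{if } \cd\ge1+\sigma^2.
\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
Let $\gamma\in(0,1]$, $\cd\ge0$, $\cp\in[0,1]$ and $\cc,R\in[0,\infty]$. There
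are a linear encoder and a decoder satisfying \eqref{eq:constraints} and
$I(U;\hat S)\le R$ if and only if
\begin{equation}\label{eq:region}
\gamma^2\,(1-2^{-2\cc})\,(1-2^{-2R})\ge T .
\end{equation}
Consequently,
\begin{equation}\label{eq:rdc}
\RG=\begin{cases}
0 & \text{if } T=0,\\
-\frac12\log\bigl(1-T/a^2\bigr) & \text{if } 0<T<a^2,\\
\infty & \text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Condition \eqref{eq:region} is symmetric in $R$ and $\cc$. It thus confirms, for
this model, the conclusion of \cite{CXS} that complexity can be traded for rate.
For $a=1$, \eqref{eq:rdc} is the RDP function of \cite{ZQCK}. For $\cp=1$ and
$1-a^2<\cd\le1$, it is the classical indirect rate-distortion function
\[
\RG=\frac12\log\frac{a^2}{\cd-(1-a^2)} .
\]
The corresponding expression in \cite[(14)]{CXS} has $a$ in place of $a^2$.

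\subsection{Comparison with the Published Formula}

Put $\theta_1=(1-a)(1+\sigma^2)$, $\theta_2=1+\sigma^2-2a\sigma^2$ and
$\theta_3=1+\sigma^2$. Theorem~1 of \cite{CXS} asserts that $\RG$ equals
\begin{equation}\label{eq:printed}
R^\circ=\begin{cases}
-\frac12\log\frac{\cd-\theta_1}{a}
  & \text{if } \theta_1\le\cd<\theta_2,\\[2pt]
-\frac12\log\bigl(1-\frac{\Delta^2}{4a^2\sigma^2}\bigr)
  & \text{if } \theta_2\le\cd<\theta_3,\\[2pt]
0 & \text{if } \cd\ge\theta_3.
\end{cases}
\end{equation}
The following counterexample uses neither Theorem~\ref{th:main} nor the
linearity of the encoder.

\begin{example}\label{ex:gauss}
Take $\gamma=1/2$, $\cc=\log(5/3)$, $\cp=1$ and $\cd=7/10$. Then $a=2/5$,
$\theta_1=3/5$ and $\theta_2=1$, so $R^\circ=1$. However, every $\hat S$ with
$S\to X\to\hat S$ satisfies
\[
\|S-\hat S\|^2\ge\|S-\E[S|X]\|^2=1-\gamma^2=3/4>\cd .
\]
No system meets the constraints, at any rate.
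\end{example}

\begin{proposition}\label{pr:compare}
Let $\cd\ge\theta_1$. If $a<1$ and $\theta_1<\cd<\theta_2$, then $R^\circ<\RG$.
In all other cases $R^\circ=\RG$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

The proof shows that \eqref{eq:printed} results from maximizing $f$ over $[0,a]$
instead of $[0,1]$. The interval $(\theta_1,\theta_2)$ has length
$a(1-\sigma^2)$, so it is nonempty whenever $\cp>0$ and $\cc>0$.

The error arises in \cite[Appendix~A]{CXS}, where the distortion constraint is
rewritten as $\|U-\hat S\|^2\le\theta_u$. Unless $a=1$, the level $\theta_u$
depends on the variance of $\hat S$, which is being optimized. It is
nevertheless treated as a constant when Shannon's formula is applied.

\subsection{Nonlinear Encoders}

The general RDC problem in \cite[(7)]{CXS} allows every encoder $p_{U|X}$. The
restriction \eqref{eq:linear} is motivated there by the optimality of linear
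maps for the Gaussian information bottleneck. That optimality carries over only
in part.

\begin{proposition}\label{pr:nonlinear}
Keep the joint law of $(S,X)$ and allow arbitrary encoders $p_{U|X}$.
\begin{enumerate}
\item If $\cp=0$, then \eqref{eq:region} remains necessary and sufficient.
\item If $\gamma=\cp=\cc=1$ and $\cd=1-2/\pi$, then rate $1$ is attainable,
whereas $\RG>1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:nonlinear}.
\end{IEEEproof}

The first part is essentially Wagner's Gaussian calculation for perfect realism
\cite{Wagner}, with the two information constraints reinterpreted.

\subsection{Binary Semantic Source}

The companion result \cite[Theorem~2]{CXS} also fails as stated. There $(S,X)$
is doubly symmetric binary with crossover probability $q_{SX}\in[0,\frac12]$,
and the constraints are $I(X;U)\le\cc$ and $H(S|\hat S)-H(S|X)\le\cp$. Let $H_b$
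be the binary entropy and $p*q=p+q-2pq$. The claimed rate is $1-H_b(q)$, where
$H_b(p)=1-\cc$ and
\begin{equation}\label{eq:bin}
\cp=H_b(q_{SX}*p*q)-H_b(q').
\end{equation}
The statement in \cite{CXS} has $q'=q$, and its proof has $q'=q_{SX}$. One
example refutes both versions.

\begin{example}\label{ex:bin}
Let $S=X$, let $B$ be an independent uniform bit, and put $U=\hat S=XB$. Set
$\cc=I(X;U)=H_b(\frac14)-\frac12$ and $\cp=H(S|\hat S)=1-\cc$. The constraints
hold, and the rate is $H_b(\frac14)<1$.

Here $q_{SX}=0$ and $\cp=H_b(p)\in(0,1)$. For $0<q<1$,
\[
H_b(p)<H_b(p*q)<H_b(p)+H_b(q).
\]
The first inequality holds because $p*q$ is closer to $\frac12$ than $p$ is. The
second holds because the modulo-two sum of two independent nonconstant bits does
not determine them. Either version of \eqref{eq:bin} thus forces $q\in\{0,1\}$,
and the claimed minimum rate is $1$.
\end{example}

\section{Conclusion}

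We have corrected the Gaussian RDC theorem of \cite{CXS} and proved it, for
linear encoders and arbitrary decoders, by applying Shannon's bound to a
shrunken reconstruction. The three regimes of the tradeoff are the three
possible positions of the maximum of a parabola on $[0,1]$. We have not
determined the Gaussian function for arbitrary encoders at positive semantic
distance, nor the binary function.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\emph{Converse.} Suppose that \eqref{eq:constraints} holds and
$I(U;\hat S)\le R$. The triangle inequality, applied to each coupling, gives
$\sqrt{\cp}\ge1-\|\hat S\|$, that is, $\|\hat S\|\ge\sigma$.

Write $S=bU+N$ with $b=\gamma r\le a$. By \eqref{eq:source}, \eqref{eq:linear}
and the Markov chain, $N\sim\mathcal N(0,1-b^2)$ is independent of $(U,\hat S)$.
For every $x\in[0,1]$,
\begin{align}
1-f(x)&=1-x+x\cd-x(1-x)\sigma^2\nonumber\\
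&\ge1-x+x\|S-\hat S\|^2-x(1-x)\|\hat S\|^2\nonumber\\
&=\|S-x\hat S\|^2\label{eq:stewart}\\
&=1-b^2+\|bU-x\hat S\|^2\label{eq:orth}\\
&\ge1-b^2(1-2^{-2R}).\label{eq:last}
\end{align}
Step \eqref{eq:stewart} is Stewart's identity from plane geometry: both sides
expand to $1-2x\E[S\hat S]+x^2\|\hat S\|^2$. Step \eqref{eq:orth} uses the
independence of $N$, and \eqref{eq:last} is \eqref{eq:shannon}. Since
$0\le b\le a$, we obtain $f(x)\le a^2(1-2^{-2R})$ on $[0,1]$, which is
\eqref{eq:region}.

\emph{Achievability.} Assume \eqref{eq:region}. Then there is $c$ with
$0\le c\le\sqrt{1-2^{-2R}}$ and $ac=\sqrt T$. Take $r=\rho$ and
\[
\hat S=v\bigl(cU+\sqrt{1-c^2}\,Z\bigr),\qquad v=\max\{\sigma,\sqrt T\},
\]
where $Z\sim\mathcal N(0,1)$ is independent of $(S,X,U)$. The rate is at most
$-\frac12\log(1-c^2)\le R$. Since $\hat S$ has the law of $vS$ and
$\sigma\le v\le1$, the semantic distance is at most $(1-v)^2\le\cp$. The
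distortion is $1+v^2-2v\sqrt T$. In the three cases of \eqref{eq:T}, $v$ equals
$\sqrt T$, $\sigma$ and $\sigma$, and the distortion equals $\cd$, $\cd$ and
$1+\sigma^2\le\cd$, respectively.

Solving \eqref{eq:region} for the least $R$ gives \eqref{eq:rdc}.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:compare}}\label{app:compare}

If $a=0$, then $\theta_1=\theta_2=\theta_3$ and both functions vanish. Let
$a>0$. We claim that
\begin{equation}\label{eq:short}
a^2(1-2^{-2R^\circ})=\max_{0\le x\le a}f(x).
\end{equation}
We have $f'(a)=\theta_2-\cd$ and $f'(0)=\theta_3-\cd$. In the three cases of
\eqref{eq:printed}, the maximum therefore lies at $a$, at the vertex and at $0$.
Its values are $f(a)=a^2-a(\cd-\theta_1)$, $\Delta^2/(4\sigma^2)$ and $0$, which
proves \eqref{eq:short}.

If $a=1$ or $\cd\ge\theta_2$, the right side of \eqref{eq:short} is $T$, by
concavity in the latter case. Then $R^\circ=\RG$ by Theorem~\ref{th:main}.
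Otherwise $a<1$ and $f'(a)>0$, so the right side is less than $T$. If
$\cd>\theta_1$, then $R^\circ$ is finite and violates \eqref{eq:region}, so
$R^\circ<\RG$. If $\cd=\theta_1$, then $T>a^2$ and both functions are infinite.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:nonlinear}}\label{app:nonlinear}

1) Sufficiency follows from Theorem~\ref{th:main}. For necessity, $\cp=0$ forces
$\hat S\sim\mathcal N(0,1)$. Apply \eqref{eq:shannon} to $G=X$ and to
$G=\hat S$, with $b=1$, $W=U$ and $g(U)=\E[G|U]$. By orthogonality,
\[
\|\E[X|U]\|^2\le\rho^2,\qquad \|\E[\hat S|U]\|^2\le1-2^{-2R}.
\]
The Markov chain and the Cauchy--Schwarz inequality give
\begin{align*}
1-\cd/2\le\E[S\hat S]&=\gamma\,\E\bigl[\E[X|U]\,\E[\hat S|U]\bigr]\\
&\le a\sqrt{1-2^{-2R}}.
\end{align*}
For $\sigma=1$ we have $\sqrt T=\max\{1-\cd/2,0\}$, so \eqref{eq:region}
follows.

2) Here $S=X$. Take $U=\operatorname{sgn}X$ and $\hat S=\sqrt{2/\pi}\,U$. Then
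$I(X;U)=I(U;\hat S)=1$. Since $\E|X|=\sqrt{2/\pi}$,
\[
d_W(p_S,p_{\hat S})\le\|S-\hat S\|^2=1-2/\pi,
\]
so \eqref{eq:constraints} holds. On the other hand, $T=2/\pi$, while the left
side of \eqref{eq:region} at $R=1$ is $9/16<2/\pi$. Hence $\RG>1$.
\hfill$\blacksquare$

\end{document}
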